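# Sharp temperature requirements for model predictive control with consensus-based optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borghi and Herty showed that, for linear additive control with box constraints, their mean-field consensus-based controller is $\varepsilon$-accurate when the inverse temperature $\alpha$ is of order $\varepsilon^{-2}\log(1/\varepsilon)$. We determine how far this can be improved. In the same mean-field model, with uniform initial data and a fixed drift step $h\in(0,1)$, we find the smallest sufficient $\alpha$ up to constant factors, for small $\varepsilon$ and every number of inner iterations. If the noise level is fixed, no number of iterations removes the logarithm. If it is tuned optimally, the requirement drops to $\varepsilon^{-2}\log\log(1/\varepsilon)$ at $\log(1/\varepsilon)/|\log(1-h)|$ iterations, and to $\varepsilon^{-2}$ at any fixed larger multiple of that number. For diagonal Hessians we also obtain the exact constants in the logarithmic and doubly logarithmic regimes.

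## 1. Introduction

Consensus-Based Optimization (CBO) [1] minimizes a function by moving noisy agents towards a weighted average of their positions. The weights are Gibbs weights with inverse temperature $\alpha$. Convergence proofs typically take $\alpha$ large and apply a quantitative Laplace principle [2]. Large values of $\alpha$ also put the weight on few agents, so it matters how large $\alpha$ has to be.

Borghi and Herty [3] use CBO as the solver in Model Predictive Control (MPC). Their agents are projected onto a box of admissible controls, perform $\bar k$ iterations per sampling time, and are then reused for the next sub-problem. For linear additive control, bounded states and fixed noise, [3, Theorem 4.2] gives mean-field accuracy $\varepsilon$ at all sampling times, with $\alpha$ of order $\varepsilon^{-2}\log(1/\varepsilon)$ and $\bar k$ of order $\log(1/\varepsilon)$.

We prove matching upper and lower bounds for this mean-field model, started from the uniform law and with a fixed drift step $h\in(0,1)$. Let $b>0$ solve
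$$\frac1{1+b}\Big(1-\frac{hb}{1+b}\Big)^{\bar k}=\varepsilon .$$
For small $\varepsilon$, and with the best time-independent noise level, the smallest $\alpha$ that guarantees accuracy $\varepsilon$ is of order
$$\varepsilon^{-2}\big[\log(1+b)+b\log(1+1/b)\big],$$
uniformly in $\bar k\ge1$ (Theorem 4.1). With a fixed noise level it is of order $\varepsilon^{-2}\log(1/\varepsilon)$, whatever $\bar k$ is. If the matrix $A$ of the quadratic loss is diagonal, the constant in the latter statement is exactly $\operatorname{tr}A^{-1}$ (Theorem 4.2).

The lower bounds come from two features of the controller in [3]. Reusing the agents makes it slow to follow a change of reference, unless the noise is large compared with $\alpha^{-1/2}$. With such noise, the projection creates atoms on the boundary, and these capture the weighted average when the optimal control is nearly saturated. The competition between an atom and a density is the same one that produces the logarithm in Schwarz's model selection criterion [4].

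The closest recent results give sufficient conditions for agents that are not projected. Bianchi, Dragomir and Priser [5] take the noise variance proportional to $1/\alpha$ and obtain a mean-field squared error $O(1/\alpha)$. We use the same scaling variable. Fornasier, Huang, Klemenc and Malaspina [6] prove long-time convergence for several variants with non-vanishing noise. For model predictive path integral control, which corresponds to $h=1$, Fiedler and Borghi [7, Corollary 8] obtain a threshold of order $\varepsilon^{-2}$ for unconstrained quadratic costs at fixed noise. Theorem 4.2 shows that no such threshold holds for the projected scheme. Input projection and warm starts are listed as open for a related controller in [8].

Sections 2 and 3 describe the control problems and the dynamics. Section 4 proves the upper bounds, the lower bounds and the two theorems. Section 5 evaluates the bounds in the main parameter regimes, and Section 6 concludes.

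## 2. Problem settings

The system analyzed in [3] is $x_{n+1}=\Phi_s(x_n)+F_cu_n$, with controls in a box. After a translation, the box is
$$\mathcal U=\prod_{i=1}^d[0,w_i],\qquad w_i>0 .$$
At time $n$ one minimizes $|\Phi_s(x_n)+F_cu-x^{\rm ref}_{n+1}|^2+\nu|u|^2$ over $\mathcal U$. Up to an additive constant this is
$$L_n(u)=\langle u-v_n,A(u-v_n)\rangle, \tag{2.1}$$
where $A=F_c^\top F_c+\nu I$ and $v_n=A^{-1}F_c^\top(x^{\rm ref}_{n+1}-\Phi_s(x_n))$. For a bounded state space the sequence $(v_n)$ is bounded.

We therefore fix a symmetric positive definite matrix $A$ and a bounded set $\mathcal V\supseteq\mathcal U$, and admit all losses (2.1) with $v_n\in\mathcal V$. Every such sequence comes from a plant with bounded state space: take $\Phi_s=0$, a small $\nu>0$, $F_c=(A-\nu I)^{1/2}$ and $x^{\rm ref}_{n+1}=F_c^{-1}Av_n$.

Let $a$ be the smallest eigenvalue of $A$ and $\xi$ a corresponding unit eigenvector. Let $D=\operatorname{diam}\mathcal U$, and let $P$ be the projection onto $\mathcal U$, with components $P_i$. If $u^*$ minimizes an admissible loss $L$ over $\mathcal U$, then
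$$L(u)-L(u^*)\ge a|u-u^*|^2\qquad(u\in\mathcal U). \tag{2.2}$$
We set $K_-=K_+=\operatorname{tr}A^{-1}$ if $A$ is diagonal. Otherwise we set $K_-=1/a$ and $K_+=d/a$.

## 3. Consensus-based optimization for MPC

In terms of the parameters $\lambda,\sigma,\tau$ of [3], put
$$h=\lambda\tau,\qquad q=1-h,\qquad s=\sigma\sqrt\tau,\qquad \beta=\alpha s^2 .$$
The consensus point of a random variable $U$ for a loss $L$ is
$$m_L[U]=\frac{\mathbb E[Ue^{-\alpha L(U)}]}{\mathbb E[e^{-\alpha L(U)}]} .$$
We write $\mathbb E^\alpha$ and $\mathbb P^\alpha$ for expectation and probability under this reweighting. With $m_{n,k}=m_{L_n}[U_{n,k}]$, the mean-field dynamics of [3] reads
$$X_{n,k}=qU_{n,k}+hm_{n,k},\qquad U_{n,k+1}=P(X_{n,k}+s\theta_{n,k}),\qquad 0\le k<\bar k, \tag{3.1}$$
where the $\theta_{n,k}$ are independent standard Gaussian vectors. The applied control is $m_{n,\bar k}$, and $U_{n+1,0}=U_{n,\bar k}$. We also use the single index $j=n\bar k+k$.

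**Assumption 3.1.** The step $h\in(0,1)$ is fixed, and $U_{0,0}$ is uniform on $\mathcal U$.

The consensus points are deterministic, so each $U_j$ has independent coordinates. If $A$ is diagonal, (3.1) splits into $d$ one-dimensional schemes.

Let $u_n^*$ minimize $L_n$ over $\mathcal U$. The worst-case error is
$$\mathcal E=\mathcal E(\alpha,s,\bar k)=\sup_{(v_n)\subset\mathcal V}\ \sup_{n\ge0}|m_{n,\bar k}-u_n^*|.$$
The requirements on $\alpha$ for fixed and for tuned noise are
$$\alpha_s^*(\varepsilon,\bar k)=\inf\{\alpha>0:\mathcal E\le\varepsilon\},\qquad \alpha^*(\varepsilon,\bar k)=\inf_{s>0}\alpha^*_s(\varepsilon,\bar k).$$
We describe them through the functions
$$\Gamma(x)=\frac1{1+x}\Big(q+\frac h{1+x}\Big)^{\bar k},\qquad H(x)=\log(1+x)+x\log(1+1/x).$$
The function $H$ is increasing and concave, with $H(0+)=0$. The function $\Gamma$ decreases from $1$ to $0$ and satisfies
$$\frac{h\bar kx}{1+x}\le-\log\Gamma(x)\le2\bar k\log(1+x)\le 2\bar kx . \tag{3.2}$$
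For $\varepsilon\le1/e$ we define $b=b(\varepsilon,\bar k)$ by $\Gamma(b)=\varepsilon$, and write $\ell=\log(1/\varepsilon)$.

## 4. Convergence analysis and lower bounds

Assumption 3.1 holds throughout. The positive constants $c,C$ depend only on $\mathcal U,\mathcal V,A,h$ and may change from line to line. A subscript $\eta$ or $B$ indicates a further dependence.

### 4.1. Convergence for large $\beta$

We begin with a Laplace principle that uses the last Gaussian step of the dynamics, in place of the lower bound on the mass of a ball used in [2, 3].

**Proposition 4.1 (Laplace principle for projected laws).** Let $\eta\in(0,1/2]$. There is $B_\eta\ge2$ such that the following holds for $\beta\ge B_\eta$. If $X$ takes values in $\mathcal U$, $\theta$ is an independent standard Gaussian vector and $U=P(X+s\theta)$, then
$$|m_L[U]-u^*|\le(1+\eta)\sqrt{\frac{d\log\beta}{2a\alpha}}+\frac{C_\eta}{\beta}\,\mathbb E|X-u^*| .$$

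*Proof.* Put $W=\mathbb E|X-u^*|$, $\Lambda=L-L(u^*)$ and $\mathcal Z(t)=\mathbb Ee^{-t\Lambda(U)}$. By (2.2) and Jensen's inequality,
$$(1-\eta)\alpha a|m_L[U]-u^*|^2\le(1-\eta)\alpha\,\mathbb E^\alpha\Lambda(U)\le\log\frac{\mathcal Z(\eta\alpha)}{\mathcal Z(\alpha)} . \tag{4.1}$$

Let $p(y)=\mathbb E\varphi(y-X)$ be the density of $X+s\theta$, where $\varphi$ is the density of $s\theta$. Since $\varphi(y-X)$ decreases with $|y-X|$, these two variables are negatively correlated. Hence
$$s^2|\nabla p(y)|\le\mathbb E\big[|y-X|\varphi(y-X)\big]\le(W+|y-u^*|)\,p(y).$$
A gradient bound of this type appears in [9]. Integration along a segment gives
$$\Big|\log\frac{p(y)}{p(u^*)}\Big|\le\frac{W|y-u^*|+\frac12|y-u^*|^2}{s^2}. \tag{4.2}$$
Moreover, $|y-X|^2\ge|y-Py|^2+|Py-X|^2$, so $p(y)\le p(Py)e^{-|y-Py|^2/(2s^2)}$. Writing $t=|Py-u^*|$, we obtain
$$\mathcal Z(\eta\alpha)\le p(u^*)\int\exp\Big(-\eta\alpha at^2+\frac{Wt}{s^2}+\frac{t^2-|y-Py|^2}{2s^2}\Big)dy .$$
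Assume $\eta a\beta\ge2$. Then
$$-\frac{\eta\alpha at^2}2+\frac{Wt}{s^2}\le\frac{\alpha W^2}{2\eta a\beta^2},\qquad -\frac{\eta\alpha at^2}2+\frac{t^2}{2s^2}\le-\frac{t^2}{2s^2}.$$
As $t^2+|y-Py|^2\ge\frac12|y-u^*|^2$, it follows that
$$\mathcal Z(\eta\alpha)\le p(u^*)(4\pi s^2)^{d/2}\exp(C_\eta\alpha W^2/\beta^2).$$

For the denominator, take a cube of side $\alpha^{-1/2}$ with a vertex at $u^*$, pointing out of $\mathcal U$ in every coordinate in which $u^*$ is saturated. On this cube $\langle\nabla L(u^*),Py-u^*\rangle=0$, so $\alpha\Lambda(Py)\le C$. By (4.2),
$$\mathcal Z(\alpha)\ge p(u^*)\,\alpha^{-d/2}\exp(-C-C\alpha W^2/\beta^2).$$
The right-hand side of (4.1) is thus at most $\frac d2\log\beta+C+C_\eta\alpha W^2/\beta^2$. Since $(1-\eta)^{-1/2}<1+\eta$, the claim follows for large $B_\eta$. ∎

From now on we enlarge $B_\eta$ whenever needed.

**Lemma 4.1.** Let $\eta\in(0,1/2]$ and $\beta\ge B_\eta$. Then
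$$\mathcal E\le(1+2\eta)\sqrt{\frac{K_+\log\beta}{2\alpha}}+\frac{C_\eta}\beta\Big(q+\frac{C_\eta}\beta\Big)^{\bar k}. \tag{4.3}$$
If the loss does not depend on $n$, then also $\limsup_j\mathbb E|X_j-u^*|\le Cs$.

*Proof.* Fix $n$ and let $W_k=\mathbb E|X_{n,k}-u_n^*|$. The projection is non-expansive and $\log\beta/\alpha\le s^2$. Hence Proposition 4.1 gives
$$W_{k+1}\le q(W_k+s\sqrt d)+h|m_{n,k+1}-u^*_n|\le(q+C_\eta/\beta)W_k+Cs .$$
We may assume $C_\eta/\beta\le h/2$, so that $W_k\le(q+C_\eta/\beta)^kD+Cs$. For a constant loss the recursion continues across sub-problems, which proves the last claim.

Now apply Proposition 4.1 to $X_{n,\bar k-1}$. The term $C_\eta s/\beta=C_\eta(\alpha\beta)^{-1/2}$ is absorbed by replacing $1+\eta$ with $1+2\eta$. This proves (4.3) with $d/a$ in place of $K_+$. For diagonal $A$, apply the one-dimensional result to each coordinate and use Minkowski's inequality. ∎

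### 4.2. Convergence for small $\beta$

For small $\beta$ the mean of the agents resembles a projected gradient iteration. Gradient interpretations of related schemes are known [10, 11]. Here the difficulty is that projecting the noise can move the mean by order $s$ in one step, which near the minimizer is much more than the gradient step.

Let $\mu_j=\mathbb EU_j$, and let $j_0$ be the least integer $j\ge1$ with $q^jD\le s$. In this subsection we fix $j\ge j_0$ and write
$$\mu=\mu_j,\qquad \mu'=\mu_{j+1},\qquad \bar\mu=\mathbb EX_j,\qquad Z=U_j-\mu .$$
The subscript $i$ denotes a coordinate.

**Lemma 4.2 (Effect of the projection).** We have $\mathbb Ee^{tZ_i}\le e^{Cs^2t^2}$ for all $t\in\mathbb R$. Moreover, $\mu_i'=\bar\mu_i+p_i^+-p_i^-$, where $0\le p_i^\pm\le s$ and
$$cs\,e^{-\bar\mu_i^2/s^2}\le p_i^+\le Cs\,e^{-c\bar\mu_i^2/s^2},\qquad p_i^-\le Cs\,e^{-c(w_i-\bar\mu_i)^2/s^2}.$$

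*Proof.* Given $U_0$, the variable $U_{j,i}$ is a function of the Gaussian inputs with Lipschitz constant at most $s/\sqrt{1-q^2}$. Its conditional mean varies with $U_0$ by at most $q^jD\le s$. Gaussian concentration and Hoeffding's lemma [12] give the first claim.

Let $Y=X_{j,i}+s\theta_{j,i}$, $p_i^+=\mathbb E(-Y)_+$ and $p_i^-=\mathbb E(Y-w_i)_+$. Both are at most $s$ because $X_{j,i}\in[0,w_i]$. The exponential upper bounds follow by integrating the sub-Gaussian tails of $Y-\bar\mu_i=qZ_i+s\theta_{j,i}$. Jensen's inequality gives $p_i^+\ge\mathbb E(-\bar\mu_i-s\theta_{j,i})_+\ge cs\,e^{-\bar\mu_i^2/s^2}$. ∎

For $G\in\mathbb R$, let $\mathbb E_G$ denote expectation under the law of $Z_i$ reweighted by $\exp(-\alpha(GZ_i+A_{ii}Z_i^2))$.

**Lemma 4.3.** Let $\beta$ and $s$ be sufficiently small, and let $G\ge0$. Then
$$|\mathbb E_GZ_i|\le C\beta(G+s),\qquad \mathbb E_GZ_i^2\le C\big(s^2+\min\{\beta G,\mu_i\}^2\big), \tag{4.4}$$
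and, for a constant $C_1$,
$$\mathbb E_GZ_i\le-c\min\{\beta G,\mu_i\}\qquad\text{if }G\ge C_1s. \tag{4.5}$$
The reflected statements, with $w_i-\mu_i$ in place of $\mu_i$, hold for $G\le0$.

*Proof.* Let $J$ be the relative entropy of the reweighted law with respect to the law of $Z_i$, and let $\delta=\mathbb E_GZ_i$. We use the entropy inequality $\mathbb E_G\phi\le J+\log\mathbb Ee^\phi$, see [12]. By Lemma 4.2, $\mathbb Ee^{cZ_i^2/s^2}\le2$ and $\mathbb EZ_i^4\le Cs^4$. The latter implies $\log\mathbb Ee^{-tZ_i^2}\le-t\,\mathbb EZ_i^2+Cs^4t^2$ for $t\ge0$. Taking $\phi$ proportional to $Z_i$ and to $\pm Z_i^2$, we get
$$\delta^2\le Cs^2J,\qquad \mathbb E_GZ_i^2\le Cs^2(1+J),\qquad \mathbb EZ_i^2-\mathbb E_GZ_i^2\le Cs^2\sqrt J . \tag{4.6}$$

Write $Z_i=P_i(X+s\theta)-\mu_i$ with $X=X_{j-1,i}$. For $y\ge0$ let $Z^y=P_i(X+s\theta-y)-\mu_i$. This shift of the noise has relative entropy $y^2/(2s^2)$, so the Gibbs variational principle gives
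$$\alpha\big(G\delta+A_{ii}\mathbb E_GZ_i^2\big)+J\le\alpha\big(G\,\mathbb EZ^y+A_{ii}\mathbb E(Z^y)^2\big)+\frac{y^2}{2s^2}.$$
Since $|Z^y-Z_i|\le y$, we have $\mathbb E(Z^y)^2\le\mathbb EZ_i^2+Csy+y^2$. Multiply by $s^2$ and use (4.6) and Young's inequality. For small $\beta$ this yields
$$\beta G\delta+\tfrac12s^2J\le\beta G\,\mathbb EZ^y+y^2+C\beta^2s^2. \tag{4.7}$$

With $y=0$, (4.6) and (4.7) give $s^2J\le C\beta^2(G^2+s^2)$. This proves the first bound in (4.4), and also $\mathbb E_GZ_i^2\le C(s^2+\beta^2G^2)$. Further, $Z_i\ge-\mu_i$, and $\mathbb E_G(Z_i)_+^2$ is non-increasing in $G$. Hence $\mathbb E_GZ_i^2\le\mu_i^2+Cs^2$, and (4.4) follows.

Next, $\mathbb E|X-\mu_i|\le\mathbb E|Z_i|+s\le Cs$, so $X\ge\mu_i-Cs$ with probability at least $1/2$. On that event $X-y\in[-Cs,w_i]$ for all $0\le y\le\mu_i+s$. As $s\le w_i$, there is $c_0\in(0,1)$ with $\mathbb P(0<X+s\theta-y<w_i)\ge c_0$ for these $y$. Integrating in $y$ gives $\mathbb EZ^y\le-c_0y$. The choice $y=\frac{c_0}2\min\{\beta G,\mu_i+s\}$ in (4.7) leads to
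$$\delta\le-\frac{c_0^2}4\min\{\beta G,\mu_i+s\}+\frac{C\beta s^2}G .$$
If $G\ge C_1s$ with $C_1\ge1$, then $\beta s^2/G\le\min\{\beta G,s\}/C_1$. A large $C_1$ gives (4.5). ∎

Let $r(u)=u-P(u-\beta\nabla L(u))$ be the projected gradient residual. For $\beta\le1$ it is $C$-Lipschitz, and $r(u^*)=0$.

**Lemma 4.4 (Drift of the mean).** Let $\beta$ and $s$ be sufficiently small. Put $g=\nabla L(\mu)$ and $\delta=m_L[U_j]-\mu$, and let $\zeta\ge s+|r(\mu)|$. Then
$$|\delta|\le C\zeta,\qquad|\delta_i|\le C\beta(|g_i|+\zeta), \tag{4.8}$$
and, for a constant $C_2$,
$$\delta_i\le-c\min\{\beta g_i,\mu_i\}+C\beta\zeta^2/g_i\qquad\text{if }g_i\ge C_2\zeta . \tag{4.9}$$

*Proof.* The coordinates of $Z$ are independent. Under $\mathbb P^\alpha$, and given the other coordinates, $Z_i$ therefore has the law of Lemma 4.3 with
$$G=G_i:=g_i+2\sum_{l\ne i}A_{il}Z_l .$$
For either sign of $G$, the minimum in (4.4) equals $|\mu_i-P_i(\mu_i-\beta G)|$. Averaging gives $\mathbb E^\alpha|Z|^2\le C(\zeta^2+\beta^2\mathbb E^\alpha|Z|^2)$. Thus $\mathbb E^\alpha|Z|^2\le C\zeta^2$ and $\mathbb E^\alpha(G_i-g_i)^2\le C\zeta^2$. Together with (4.4), this proves (4.8).

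Let $g_i\ge C_2\zeta$ with $C_2$ large. The event $\{G_i\ge g_i/2\}$ has $\mathbb P^\alpha$-probability at least $1/2$, and (4.5) applies on it. On its complement, use (4.4) and $|G_i|+s\le C(G_i-g_i)^2/g_i$. Averaging gives (4.9). ∎

To handle the terms $p_i^\pm$, we measure progress by the best loss in a small cube around the mean.

**Proposition 4.2.** If $\beta$ and $s$ are sufficiently small and $\bar k\ge j_0$, then
$$\mathcal E\le Cs\sqrt{\log(1/\beta)}+Ce^{-c\beta(\bar k-j_0)} .$$

*Proof.* Fix a sub-problem with loss $L$ and a step $k$ with $j_0\le k<\bar k$. Let $\rho=Ms\sqrt{\log(1/\beta)}$. Since $\bar\mu_i=\mu_i+h\delta_i\ge q\mu_i$, Lemma 4.2 allows us to fix $M$ so large that $\rho\ge2s$ and
$$\mu_i'\le\begin{cases}\mu_i+h\delta_i+\beta^2s&\text{if }\mu_i\ge\rho/2,\\ \rho+h\delta_i&\text{if }\mu_i<\rho/2.\end{cases} \tag{4.10}$$
Define
$$I_i(\mu)=\big[(\mu_i-\rho)_+,\ \min\{w_i,\mu_i+\rho\}\big],\qquad \Psi(\mu)=\min_{u\in\prod_iI_i(\mu)}L(u)-L(u^*).$$
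Let $\hat u$ attain this minimum, and put $\hat g=\nabla L(\hat u)$ and $\hat r=r(\hat u)$. Take $\zeta=|\hat r|+C\rho$, with $C$ so large that $\zeta$ exceeds $\rho$, $s+|r(\mu)|$ and $|\hat g-g|$. We claim that for each $i$ there is $z_i$ with
$$\hat u_i+z_i\in I_i(\mu'),\qquad|z_i|\le C(|\hat r_i|+\beta\zeta),\qquad\hat g_iz_i\le-c\,\hat g_i\hat r_i+C\beta\zeta^2. \tag{4.11}$$

Suppose first that $|\hat g_i|\le(C_2+2)\zeta$. Then $|\delta_i|\le C\beta\zeta$. By (4.10), the left endpoint of $I_i$ increases by at most $C\beta\zeta$. By reflection, the right endpoint decreases by at most $C\beta\zeta$. We can thus choose $|z_i|\le C\beta\zeta$. As $\hat g_i\hat r_i\le\beta\hat g_i^2\le C\beta\zeta^2$, (4.11) holds.

Suppose next that $\hat g_i>(C_2+2)\zeta$. The remaining case follows from this one by reflection. By optimality, $\hat u_i=(\mu_i-\rho)_+$, and $\hat r_i=\min\{\beta\hat g_i,\hat u_i\}$. By (4.9), there is $c_1\in(0,1)$ such that
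$$h\delta_i\le-2c_1\min\{\beta\hat g_i,\mu_i\}+\omega,\qquad\omega:=C\beta\zeta^2/\hat g_i .$$
If $\mu_i\ge\rho/2$, the minimum is at least $\beta s$, so it absorbs the term $\beta^2s$ in (4.10) when $\beta\le c_1$. If $\mu_i<\rho/2$, then $\hat u_i=\hat r_i=0$. In both cases,
$$(\mu_i'-\rho)_+\le\hat u_i-c_1\hat r_i+\omega .$$
Let $\hat u_i+z_i$ be the smaller of this right-hand side and the right endpoint of $I_i(\mu')$. Since $\mu_i'\ge\bar\mu_i-s$, that endpoint is at least $\bar\mu_i$. By (4.8),
$$\bar\mu_i\ge(\mu_i-C\beta\hat g_i)_+\ge\hat u_i-C\hat r_i .$$
Hence $-C\hat r_i\le z_i\le-c_1\hat r_i+\omega$, which proves (4.11).

Expanding $L$ at $\hat u$ now gives
$$\Psi(\mu')\le\Psi(\mu)-c\langle\hat g,\hat r\rangle+C|\hat r|^2+C\beta\rho^2 .$$
We finish with the standard argument for projected gradient descent, cf. [13]. First, $|\hat r|^2\le\beta\langle\hat g,\hat r\rangle$. Second, $-\hat r$ minimizes $\langle\hat g,z\rangle+|z|^2/(2\beta)$ over $z\in\mathcal U-\hat u$. Comparison with $z=2a\beta(u^*-\hat u)$ shows that $\langle\hat g,\hat r\rangle\ge2a\beta\Psi(\mu)$. For small $\beta$, therefore,
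$$\Psi(\mu')\le(1-c\beta)\Psi(\mu)+C\beta\rho^2 .$$
As $\mathcal V$ is bounded, $\Psi\le C$. At step $\bar k$ we thus have $\Psi\le Ce^{-c\beta(\bar k-j_0)}+C\rho^2$. At that step, (4.8), (2.2) and $|\hat r|\le C|\hat u-u^*|$ give $|m_{n,\bar k}-u^*|\le C(\rho+\sqrt\Psi)$. ∎

### 4.3. Lower bounds for a constant reference

We now take a constant loss whose minimizer is at or near a vertex of $\mathcal U$. The resulting errors persist however many iterations are performed.

**Lemma 4.5.** Let $w=\frac14\min_iw_i$. For every $\bar k\ge1$:

1. if $\min\{\alpha,\beta\}\le B$, then $\mathcal E\ge c_B\min\{s,1\}$;
2. if $\beta<1$, then $\mathcal E\ge c\min\{s\sqrt{\log(1/\beta)},1\}$;
3. if $\eta\in(0,1/2]$ and $\min\{\alpha,\beta\}\ge B_\eta$, then
$$\mathcal E\ge(1-\eta)^2\min\Big\{\sqrt{\frac{K_-\log\beta}{2\alpha}},\,w\Big\}.$$

*Proof.* For $j\ge1$ write $U_j=PY$, where $Y=X_{j-1}+s\theta_{j-1}$.

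(1) Take $v_n\equiv0$, and consider the events
$$E_0=\{Y_i\le s\text{ for all }i\},\qquad E_1=\{s<Y_1\le2s,\ Y_i\le s\text{ for }i\ge2\}.$$
Given $X_{j-1}$, the $Y_i$ are independent Gaussians with non-negative means. The monotone likelihood ratio property gives $\mathbb P(E_1)\ge c\,\mathbb P(E_0)$. On $E_1$ we have $\alpha L(U_j)\le C\alpha\min\{s,1\}^2\le CB$, while $L\ge0$ everywhere. So $\mathbb P^\alpha(E_1)\ge c_B\mathbb P^\alpha(E_0)$, and hence $\mathbb P^\alpha(E_0^c)\ge c_B$. All coordinates of $U_j$ are non-negative, and on $E_0^c$ their sum is at least $c\min\{s,1\}$. The claim follows.

(2) Put $T=\min\{\sqrt{\log(1/\beta)},1/s\}$. We must show $\mathcal E\ge csT$. For bounded $T$ this follows from (1). We may thus assume that $T$ is large, so that $\beta$ and $s$ are small.

Take $v_n\equiv0$, $S_j=\sum_i\mu_{j,i}$ and $R=\kappa sT$, where $\kappa\in(0,w]$ is fixed below. For $j\ge j_0$, (4.8) gives $|m_j-\mu_j|\le C\beta(S_j+s)$. If $S_j\le R$, then $\bar\mu_i\le2R\le w_i/2$. Lemma 4.2, together with $\beta\le e^{-T^2}$ and $1/s\ge T$, then yields
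$$S_{j+1}-S_j\ge cs\,e^{-4\kappa^2T^2}-Cs\,e^{-c/s^2}-C\beta R\ge s\big(ce^{-4\kappa^2T^2}-CTe^{-c'T^2}\big),$$
where $c'$ does not depend on $\kappa$. Fix $\kappa$ with $4\kappa^2<c'$. For large $T$, the last expression is a positive number independent of $j$.

If $S_j>R$, then $S_{j+1}\ge S_j-C\beta(S_j+s)-ds\ge R/2$. It follows that $S_j\ge R/2$, and so $\sum_im_{j,i}\ge R/4$, for all large $j$.

(3) After reflecting coordinates, we may assume that $\xi$ has non-negative entries. Take
$$v_n\equiv v=R\xi,\qquad R=(1-\eta)\min\Big\{\sqrt{\frac{\log\beta}{2a\alpha}},\,w\Big\}.$$
Then $u^*=v$ and $R\le Cs$. By Lemma 4.1, $\mathbb E|X_{j-1}|\le Cs$ for large $j$. Markov's inequality then gives $\mathbb P(U_j=0)\ge c$, so
$$\mathbb Ee^{-\alpha L(U_j)}\ge c\,e^{-\alpha aR^2}.$$
Since $\alpha R^2$ is large,
$$|u|e^{-\alpha L(u)}\le(R+|u-v|)e^{-\alpha a|u-v|^2}\le2R\,e^{-\alpha a|u-v|^2/2}.$$
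If $U_j\ne0$, some coordinate equals $Y_i$ or $w_i$. The density of $Y_i$ is at most $1/s$, and $w_i-v_i\ge3w$. Therefore
$$|m_j|\le CR\,e^{\alpha aR^2}\big(\beta^{-1/2}+e^{-4\alpha aw^2}\big)\le CR\big(\beta^{-\eta/2}+e^{-3\alpha aw^2}\big)\le\eta R$$
for large $B_\eta$. Thus $|m_j-v|\ge(1-\eta)R$ for all large $j$. This is the claim with $1/a$ in place of $K_-$. For diagonal $A$, use the one-dimensional construction in every coordinate and add the squared errors. ∎

These three bounds show that, for sufficiently small $\varepsilon$,
$$\mathcal E\le\varepsilon\quad\Longrightarrow\quad\alpha\varepsilon^2\ge cH(\beta). \tag{4.12}$$
Indeed, if $\min\{\alpha,\beta\}\ge B_{1/2}$, this follows from (3). Otherwise (1) gives $s\le C\varepsilon<1$, so $\beta\le B_{1/2}$ and $\alpha\varepsilon^2\ge c\beta$. If moreover $\beta<1$, then (2) gives $\alpha\varepsilon^2\ge c\beta\log(1/\beta)$.

### 4.4. Lower bound for a jump of the reference

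Estimate (4.12) favors small $\beta$. A single change of reference limits how small $\beta$ can be.

**Lemma 4.6.** If $\varepsilon$ is sufficiently small and $\mathcal E\le\varepsilon$, then $\beta\ge c\,b(\varepsilon,\bar k)$.

*Proof.* As $b\le1/\varepsilon$, we may assume $\beta\le1/\varepsilon$. By (4.12), $s^{-2}\ge c\,\varepsilon^{-2}\log(1+1/\beta)\ge c/\varepsilon$. Consequently,
$$\max\{\varepsilon^{-1},\beta,\beta^{-1},\alpha\}\le e^{o(1)/s^2}, \tag{4.13}$$
where $o(1)\to0$ as $\varepsilon\to0$, uniformly in the other parameters.

Move the origin to the center of $\mathcal U$. Take $v_n=0$ for $n<n_0$ and $v_n=v:=\Delta\xi$ afterwards, where $\Delta\in(0,w/2]$ is fixed below. By symmetry, all consensus points before the jump are zero.

Let $\bar s^2=s^2/(1-q^2)$. Start an auxiliary process from an independent $\tilde U_0\sim\mathcal N(0,\bar s^2I)$, and set
$$\tilde U_{j+1}=q\tilde U_j+hm_j+s\theta_j,$$
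with the consensus points and noise of the true process. Then $\tilde U_j\sim\mathcal N(z_j,\bar s^2I)$, where $z_{j+1}=qz_j+hm_j$. Also,
$$\mathbb E|U_{j+1}-\tilde U_{j+1}|\le q\,\mathbb E|U_j-\tilde U_j|+\mathbb E\operatorname{dist}(\tilde U_{j+1},\mathcal U).$$
Count the steps $k=0,\dots,\bar k$ from the jump, so that $z_0=0$ and $m_k=m_{n_0,k}$. Suppose that $|z_0|,\dots,|z_k|\le2\Delta$. All means so far are then at distance at least $w$ from $\partial\mathcal U$. For large $n_0$ we get
$$\mathbb E|U_k-\tilde U_k|\le Ce^{-c_2/s^2},$$
with $c_2$ independent of $\Delta$.

Put $Q=(I+2\alpha\bar s^2A)^{-1}$ and $L=L_{n_0}$. Completing the square gives
$$m_L[\tilde U_k]=v+Q(z_k-v),\qquad\mathbb Ee^{-\alpha L(\tilde U_k)}\ge(\det Q)^{1/2}e^{-5\Delta^2/s^2}.$$
Fix $\Delta$ with $5\Delta^2\le c_2/2$. The functions $e^{-\alpha L(u)}$ and $(u-v)e^{-\alpha L(u)}$ are $C(1+\sqrt\alpha)$-Lipschitz on $\mathbb R^d$. By (4.13),
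$$|m_k-v-Q(z_k-v)|\le C(1+\sqrt\alpha)(1+\beta)^{d/2}e^{-c_2/(2s^2)}\le\varepsilon\min\{1,\beta\}. \tag{4.14}$$

Let $\tilde\beta=2a\beta/(1-q^2)$. Then $Q\xi=\xi/(1+\tilde\beta)$ and $\|qI+hQ\|=1-h\tilde\beta/(1+\tilde\beta)$. Summing the errors (4.14) in the recursion for $z_k$ gives
$$|z_{k+1}-v+(qI+hQ)^{k+1}v|\le C\varepsilon .$$
In particular $|z_{k+1}|\le\Delta+C\varepsilon\le2\Delta$, so by induction (4.14) holds up to $k=\bar k$. We conclude that
$$\varepsilon\ge|m_{\bar k}-v|\ge\Delta\,\Gamma(\tilde\beta)-C\varepsilon .$$
Thus $\Gamma(\tilde\beta)\le C_3\varepsilon$ for a constant $C_3\ge1$.

If $\tilde\beta\ge b$, we are done. Otherwise $(1+b)/(1+\tilde\beta)\le\Gamma(\tilde\beta)/\Gamma(b)\le C_3$, which proves the claim for $b\ge2C_3$. For $b<2C_3$ and small $\varepsilon$, (3.2) gives
$$2\bar k\tilde\beta\ge\ell-\log C_3\ge\frac\ell2\ge\frac{h\bar kb}{2(1+2C_3)},$$
and the claim follows again. ∎

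### 4.5. Optimal parameters for all MPC sub-problems

**Theorem 4.1.** Let Assumption 3.1 hold. There are $c,C,\varepsilon_0>0$, depending only on $\mathcal U,\mathcal V,A,h$, such that for all $\varepsilon\le\varepsilon_0$ and all $\bar k\ge1$,
$$c\,\frac{H(b(\varepsilon,\bar k))}{\varepsilon^2}\le\alpha^*(\varepsilon,\bar k)\le C\,\frac{H(b(\varepsilon,\bar k))}{\varepsilon^2}.$$

*Proof.* If $\mathcal E\le\varepsilon$, then (4.12) and Lemma 4.6 give $\alpha\varepsilon^2\ge cH(cb)$. The lower bound follows by concavity of $H$.

For the upper bound, choose $\beta=M_\eta(1+b)$, where $M_\eta\ge B_\eta$ and $C_\eta/M_\eta\le\min\{h,\eta\}$. The last term of (4.3) is then at most $\eta\Gamma(b)=\eta\varepsilon$. We may choose $\alpha$ freely and set $s=\sqrt{\beta/\alpha}$. Hence
$$\alpha^*\le\Big(\frac{1+2\eta}{1-\eta}\Big)^2\,\frac{K_+\log(M_\eta(1+b))}{2\varepsilon^2}. \tag{4.15}$$
This proves the upper bound for $b\ge b_0$, for any fixed $b_0>0$.

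For $b<b_0$, choose $\beta=Mb$ and $s=\varepsilon/(M\sqrt{\log(1/b)})$, with $M$ large and then $b_0$ small. By (3.2), $\bar k\ge\ell/(2b)$. Therefore
$$j_0\le C\big(\ell+\log M+\log\log(1/b)\big)\le\bar k/2 .$$
Proposition 4.2 gives $\mathcal E\le C\varepsilon/M+C\varepsilon^{cM}\le\varepsilon$. Finally, $\alpha=\beta/s^2=M^3\varepsilon^{-2}b\log(1/b)\le M^3\varepsilon^{-2}H(b)$. ∎

**Theorem 4.2.** Let Assumption 3.1 hold, and let $\varepsilon\to0$.

1. For fixed $s>0$, uniformly in $\bar k\ge1$,
$$K_--o(1)\le\frac{\varepsilon^2\alpha_s^*(\varepsilon,\bar k)}{\log(1/\varepsilon)}\le K_++o(1).$$
2. If $\bar k=\bar k(\varepsilon)$ is such that $b\to\infty$, then
$$\frac{K_-}2-o(1)\le\frac{\varepsilon^2\alpha^*(\varepsilon,\bar k)}{\log b}\le\frac{K_+}2+o(1).$$

In particular, for diagonal $A$ the two ratios converge to $\operatorname{tr}A^{-1}$ and $\frac12\operatorname{tr}A^{-1}$.

*Proof.* We fix $\eta\in(0,1/2]$ and let $\eta\to0$ at the end.

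(1) Take $\alpha=(1+3\eta)^2K_+\varepsilon^{-2}\ell$. Then $\log\beta\sim2\ell$, and the last term of (4.3) is $o(\varepsilon)$. So $\mathcal E\le\varepsilon$ for small $\varepsilon$.

Conversely, suppose $\mathcal E\le\varepsilon$. Since $s$ is fixed, Lemma 4.5(1) forces $\min\{\alpha,\beta\}\to\infty$. Lemma 4.5(3) then gives
$$\alpha\varepsilon^2\ge\tfrac12(1-\eta)^4K_-\log\beta . \tag{4.16}$$
Thus $\alpha\ge\varepsilon^{-2}$ eventually, and $\log\beta\ge2\ell+2\log s$. Inserting this in (4.16) proves the lower bound.

(2) The upper bound is (4.15). If $\mathcal E\le\varepsilon$, Lemma 4.6 gives $\beta\ge cb\to\infty$, and (4.12) gives $\alpha\to\infty$. So (4.16) holds, with $\log\beta\ge\log b-C$. ∎

**Remark 4.1.** For fixed noise, the threshold in [3, Theorem 4.2] is asymptotic to $16(2d+1)a^{-1}\varepsilon^{-2}\log(1/\varepsilon)$. Theorem 4.2 replaces $16(2d+1)$ by $d$, and the case $A=aI$ shows that no smaller factor is possible. This comparison requires fixed $s$, because the explicit mass bound in the proof of [3, Lemma 4.2] omits a factor $s^{-2}$ in its exponent. We do not use that bound.

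## 5. Parameter regimes

The behavior of $\alpha^*$ changes at the iteration count
$$k_c=\frac{\log(1/\varepsilon)}{|\log(1-h)|}.$$

**Proposition 5.1.** Under Assumption 3.1, the following holds as $\varepsilon\to0$. The implied constants may depend on $\gamma$.

| Iterations per sub-problem | Order of $\varepsilon^2\alpha^*$ | Asymptotic value for diagonal $A$ |
|---|---|---|
| $\bar k/k_c\to\gamma\in[0,1)$ | $\log(1/\varepsilon)$ | $\frac{1-\gamma}2\operatorname{tr}(A^{-1})\log(1/\varepsilon)$ |
| $\bar k=k_c+O(1)$ | $\log\log(1/\varepsilon)$ | $\frac12\operatorname{tr}(A^{-1})\log\log(1/\varepsilon)$ |
| $\bar k\ge\gamma k_c$, with $\gamma>1$ fixed | $(k_c/\bar k)\log(1+\bar k/k_c)$ | not determined |

Moreover, for small $\varepsilon$, every choice of parameters with $\mathcal E\le\varepsilon$ satisfies $\alpha\bar k\ge c\,\varepsilon^{-2}\log(1/\varepsilon)$.

*Proof.* The equation $\Gamma(b)=\varepsilon$ reads
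$$\log(1+b)-\bar k\log\Big(1+\frac h{q(1+b)}\Big)=(k_c-\bar k)\log\frac1q, \tag{5.1}$$
and its left-hand side increases with $b$.

In the first regime, (5.1) gives $\log(1+b)\ge(1-\gamma-o(1))\ell$. The second term on the left then tends to zero, so $\log b\sim(1-\gamma)\ell$.

In the second regime the right-hand side is bounded. The left-hand side tends to $+\infty$ at $1+b=\ell$ and to $-\infty$ at $1+b=\ell/(\log\ell)^2$. Hence $\log b\sim\log\ell$.

In the third regime, dividing (5.1) by $\bar k$ shows that $b$ is bounded in terms of $\gamma$ and $h$. By (3.2), $b$ is then of order $k_c/\bar k$.

The table now follows from Theorems 4.1 and 4.2. The last claim follows from Theorem 4.1, since (3.2) gives $H(b)\ge\log(1+b)\ge\ell/(2\bar k)$. ∎

The iteration count $\bar k=\lceil h^{-1}\log(D/\varepsilon)\rceil$ of [3] lies in the third regime, because $|\log(1-h)|>h$. With that count, $\alpha$ of order $\varepsilon^{-2}$ is necessary, and it is sufficient for a suitable noise level of order $\varepsilon$.

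## 6. Conclusion

For the mean-field controller of [3] with uniform initial data and fixed drift step, the order $\varepsilon^{-2}\log(1/\varepsilon)$ of the inverse temperature is optimal at fixed noise. Lowering this order requires both a noise level adapted to $\varepsilon$ and at least $(1-o(1))k_c$ iterations per sub-problem. Theorem 4.1 gives the possible gain for every iteration count, up to constant factors.

The results concern quadratic losses on a box and time-independent parameters. They are not uniform as $h\to0$ or $h\to1$, and they do not estimate the number of agents needed to approach the mean-field model. For non-diagonal $A$, the leading constant in Theorem 4.2(1) is located only between $1/a$ and $d/a$.
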